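# Determinism Computes Twice, Randomization Almost Once: The Price of Balancing Prefix Caches Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for several Large Language Model (LLM) workers must spread load while keeping queries near their cached prefixes. We ask how much of this conflict remains when no token is ever evicted. Suppose there are $M$ workers, queries have at most $L$ tokens, and the prefix tree of the input has at least $RML$ tokens. Offline, the conflict costs a factor of at most $1+1/R$ in makespan. Online, every deterministic router can be forced either to put nearly all tokens on one worker or to compute nearly every token **twice**. Randomization removes this barrier, but slowly. For every $M\ge2$ and $L\ge3\ln^2R$, the optimal randomized competitive ratio is

$$1+\frac{1-1/M}{\ln R}\pm O\!\left(\frac{\ln\ln R}{\ln^2R}\right).$$

The optimal router reassigns small pieces of the prefix tree according to a randomly shifted clock that measures their growth. The matching lower bound uses topics with Zipf-distributed sizes and an unknown ranking.

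## 1 Introduction

KV caching lets an LLM worker reuse its computation on any prefix it has processed before. With several workers, this makes the cost of a query depend on where earlier queries went. Keeping related queries together saves computation but can overload a worker. Separating them makes several workers compute the same prefix.

Wu, Silwal and Zhang (2026) formalize this trade-off as online makespan minimization with cache-dependent service times. Their competitive analysis concerns eviction on a single worker, and their router, LBGR, is evaluated experimentally. Their model thus contains two sources of recomputation, eviction and routing, and only the first is analyzed. We isolate the second:

> *If memory were free, how much recomputation would online load balancing still require?*

One might expect almost none. Moving a query costs at most one prompt, which is negligible over a long run, and offline this reasoning is correct. Online it fails because conversations branch. By the time a topic is known to be popular, it has become a large subtree. Moving its future queries then requires recomputing that subtree, and the topic may end just after the move.

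We determine the cost of this uncertainty. Our contributions are:

1. **A barrier for deterministic routing.** Greedy routing by load plus service time can lose a factor approaching $M$. Every deterministic router loses a factor approaching $2$, so with two workers it is asymptotically no better in the worst case than using only one.
2. **A deterministic router, DLR.** Its asymptotic competitive ratio is $4+\varepsilon$. With other parameters, it computes each token at most $2+\varepsilon$ times on average and has a ratio independent of $M$.
3. **A randomized router, RLR.** Its overhead is $(1-1/M+o(1))/\ln R$, uniformly in $M$ and $L$.
4. **A matching lower bound, including the leading constant.** For long prompts, ratio $1+\varepsilon$ becomes possible only at a load of $\exp((1-1/M+o(1))/\varepsilon)$ prompts per worker. Offline, $1/\varepsilon$ prompts suffice to come this close to perfect reuse and balance.

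## 2 Background

**Cache-Aware Routing.** SGLang switches between affinity and load balancing at a threshold (Zheng et al., 2024). DualMap hashes each prefix to two candidate workers and rebalances hot prefixes (Yuan et al., 2026). CacheRoute plans a placement from prefix request rates (Cheng, 2026). Miao et al. (2026) prove asymptotic optimality of a routing and retention policy in a stochastic model with known distributions. We know of no published competitive analysis of routing in the model of Wu et al.

**Scheduling with Shared Work.** Without shared prefixes, list scheduling stays within one job of the average load (Graham, 1966). One level of sharing corresponds to scheduling with class setup costs, studied online by Gambosi and Nicosia (2000) and offline by, among others, Mäcker et al. (2015). In a prefix tree, each job can become the setup of later jobs. Our two main lower bounds rely on this nesting. Appendix B credits the techniques we borrow.

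## 3 Problem Formulation and Theoretical Analysis

### 3.1 Online Routing without Eviction

There are $M\ge2$ workers. The input is a sequence of complete token paths $\Gamma_1,\dots,\Gamma_N$, each a nonempty string of length at most $L$ over an unbounded alphabet. We identify a token with the prefix ending at it. Tokens are then the non-root nodes of a prefix tree, and each $\Gamma_j$ is a set of tokens.

A router knows $M$ and $L$ and assigns each query irrevocably on arrival. As in the analysis of Wu et al., a miss costs one and a hit costs zero. Since nothing is evicted, the load of worker $i$ is

$$P_i=\Big|\bigcup_{j\text{ routed to }i}\Gamma_j\Big|.$$

| Notation | Description |
|---|---|
| $W$ | Number of distinct tokens in the input |
| $C=\max_iP_i$ | Makespan |
| $\sum_iP_i$ | Total work, equal to $W$ when nothing is recomputed |
| $\mathrm{OPT}$ | Minimum makespan of an offline assignment |
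| $R$ | Scale of the input: we consider inputs with $W\ge RML$ |

For randomized routers, the input is fixed before the random choices are made. The optimal ratio at scale $R$ is

$$\rho(M,L,R)=\inf_{\text{routers}}\ \sup_{\text{inputs with }W\ge RML}\ \frac{\mathbb E[C]}{\mathrm{OPT}}.$$

All implicit constants are absolute, and "large $R$" means above an absolute constant. Proofs are in Appendix A.

**Lemma 1 (Offline).** $W/M\le\mathrm{OPT}\le W/M+L$.

Eviction can only increase the loads produced by given routing decisions. Our lower bounds in terms of $W$ therefore also apply to finite caches.

### 3.2 Theoretical Limitations of Deterministic Routing

**Greedy Routing.** Let Greedy choose a worker minimizing its current load plus the misses of the arriving query. This is the score underlying LBGR, with exact hit counts and without load decay, load release or the learned residual.

**Proposition 2.** *For $L\ge2$, there are inputs with arbitrarily large $W$ on which Greedy has $C=\frac{ML}{L+M-1}\cdot\frac WM$, however ties are broken.*

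**Arbitrary Deterministic Routing.** An adversary can keep extending the conversations of one worker until they are moved, and abandon each one as soon as it moves.

**Theorem 3.** *Let $k\ge4$ be an integer and let $L\ge3Mk^2\ln k$. For every deterministic router, there are inputs with arbitrarily large $W$ on which*

$$C\ge(1-3/k)W\qquad\text{or}\qquad\sum_iP_i\ge(2-4/k)W.$$

*In either case, $C\ge(2-6/k)W/M$.*

## 4 Methodology

Both routers group queries into *leases* and assign each lease to a worker. Section 4.1 constructs the leases, and Sections 4.2 and 4.3 assign them.

### 4.1 Pieces, Clocks and Leases

Fix an integer $s\ge L$ and a period $\tau\ge\ln2$, and put $\delta=L/s$. A *piece* is a set $S$ of tokens with a *base* $b\notin S$ such that every token of $S$ has its parent in $S\cup\{b\}$. The base may be the root.

We partition the tokens seen so far into pieces. Each piece carries a clock $c(S)$ and belongs to a lease. Initially there is one piece, consisting of $s$ dummy children of the root that are never requested. It has clock $U\in[0,\tau)$ and lease $\lambda_0$.

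The *home piece* of a query is the piece containing its deepest previously seen token. If it has no such token, we use the piece containing the first dummy.

> **Algorithm 1: Lease maintenance, for each query**
>
> 1. Let $S$ be the home piece and $\lambda$ its lease. The query belongs to $\lambda$.
> 2. Let $x=|S|$. Add the $d$ new tokens of the query to $S$, and increase $c(S)$ by $\ln(1+d/x)$.
> 3. If $c(S)\ge\tau$, subtract $\tau$ from $c(S)$ and move $S$ to a new lease whose *parent* is $\lambda$.
> 4. If $|S|\ge3s$, split $S$ by Lemma 4. Both parts inherit its clock and lease.

**Lemma 4.** *A piece with $3s\le|S|<4s$ can be split into two pieces with sizes in $[s,3s)$.*

We split by a fixed rule that ignores clocks and leases. Between queries, every piece satisfies $s\le|S|<3s$ and $0\le c(S)<\tau$.

For a lease $\lambda$, let $x_\lambda\in[s,4s)$ be the size of the piece that opened it, and let $g_\lambda$ be the number of new tokens brought by its queries. Thus $\sum_\lambda g_\lambda=W$. The *footprint* $F_\lambda$ consists of these $x_\lambda+g_\lambda$ tokens and their ancestors, with dummies removed. The *setup cost* is $\sigma_\lambda=x_\lambda+L$, except that $\sigma_{\lambda_0}=0$.

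The clock is chosen so that $|S|e^{-c(S)}$ is unchanged by growth and additive under splitting. This bounds the size of a lease however unevenly its pieces grow.

**Lemma 5.** *For every lease $\lambda$:*

- *(a) Its queries lie in $F_\lambda$, and $|F_\lambda|\le\sigma_\lambda+g_\lambda$. If it has a parent, at most $g_\lambda$ tokens of $F_\lambda$ lie outside the parent's footprint.*
- *(b) $\displaystyle\sum_{\nu\text{ child of }\lambda}x_\nu\le x_\lambda+g_\lambda\le(1+\delta)e^\tau x_\lambda$.*

The next lemma accounts for the gap between the two routers. With a fixed initial clock, its bound stays above $W$ for every period. With a random initial clock, the bound decays as $1/\tau$.

**Lemma 6.**

- *(a) If $U=0$, then $\sum_{\lambda\ne\lambda_0}x_\lambda\le(1+\delta)W/(1-e^{-\tau})$.*
- *(b) If $U$ is uniform on $[0,\tau)$, then $\mathbb E\sum_\lambda\sigma_\lambda\le(1+2\delta)W/\tau$.*

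### 4.2 Deterministic Lease Routing

DLR uses $U=0$ and a growth factor $\gamma=e^\tau\ge2$. When a lease $\lambda$ opens, DLR reserves $(1+\delta)^2\gamma x_\lambda$ units on the worker with the smallest total reservation. All queries of $\lambda$ go to that worker.

**Theorem 7.** *DLR satisfies*

$$C\le(1+\delta)^3\frac{\gamma^2}{\gamma-1}\cdot\frac WM+20\gamma s,\qquad \sum_iP_i\le\Big(1+(1+\delta)^2\frac{\gamma}{\gamma-1}\Big)W.$$

Taking $\gamma=2$ and $\delta=\Theta(\varepsilon)$ gives $C\le(4+\varepsilon)\mathrm{OPT}+O(L/\varepsilon)$. Taking instead $\gamma=\Theta(1/\varepsilon)$ gives total work at most $(2+\varepsilon)W$ and makespan $O(W/(\varepsilon M)+L/\varepsilon^2)$. Hence the constant $2$ in the work bound of Theorem 3 is best possible.

### 4.3 Randomized Lease Routing

A lease can grow from about $L$ tokens to almost $RL$ tokens before it threatens the balance, so we can afford $\tau\approx\ln R$. Setups then cost about $W/\ln R$ in expectation. A setup is free when the new lease lands on its parent's worker, which happens with probability $1/M$.

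Set

$$k=\lceil\ln R\rceil,\qquad s=kL,\qquad\eta=k^{-2},\qquad Z=\eta^4RL,\qquad\tau=\ln\frac{Z}{25s}=\ln\frac{R}{25k^9}.$$

RLR draws $U$ uniformly from $[0,\tau)$ and gives each lease an independent uniform worker $w_\lambda$. The *nominal load* $V_i$ is the number of distinct tokens in all past queries whose lease has worker $i$. RLR also tracks, on the input so far,

$$\mu=\frac1M\Big(W+\Big(1-\frac1M\Big)\sum_\lambda\sigma_\lambda\Big).$$

When $M$ is very large, some workers will be unlucky. RLR handles them with a backup copy of DLR, with parameters $s=L$ and $\gamma=2$. The backup uses the same workers, keeps its own state, and sees only the queries diverted to it.

> **Algorithm 2: RLR, for each query**
>
> 1. Find its lease $\lambda$.
> 2. If $V_{w_\lambda}\le(1+\eta)^2\max\{\mu,RL\}+Z$, route it to $w_\lambda$. Otherwise, divert it to the backup.
> 3. In both cases, complete Algorithm 1 and update $V_{w_\lambda}$ and $\mu$.

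The decision depends on the arriving query only through its deepest previously seen token. So the response need not be known in advance whenever the prompt contains a new token.

**Theorem 8 (Upper Bound).** *For large $R$, all $M\ge2$ and $L\ge1$, and every input with $W\ge RML$, RLR satisfies*

$$\mathbb E[C]\le\Big(1+\frac{1-1/M}{\ln R}+O\Big(\frac{\ln\ln R}{\ln^2R}\Big)\Big)\frac WM.$$

**Optimality of RLR.** Consider topics that grow in lockstep, where the topic of rank $r$ stops at size about $X/r$ and the ranking is hidden. The surviving topics have total size about $X$ throughout, so moving them early is no cheaper than moving them late. Meanwhile, the input accumulates about $X\ln R$ tokens. The last few topics then grow enough that a $1-1/M$ fraction of their branches must be moved.

**Theorem 9 (Lower Bound).** *Let $R$ be large, $M\ge2$ and $L\ge3\ln^2R$. If a randomized router has $\mathbb E[C]\le(1+\varepsilon)W/M$ on every input with $W\ge RML$, then*

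$$\varepsilon\ge\frac{1-1/M}{\ln R}-O\Big(\frac{\ln\ln R}{\ln^2R}\Big).$$

By Lemma 1, $\mathrm{OPT}$ is within a factor $1+1/R$ of $W/M$ on these inputs. The two theorems therefore give the main result.

**Corollary 10.** *For large $R$, $M\ge2$ and $L\ge3\ln^2R$,*

$$\rho(M,L,R)=1+\frac{1-1/M}{\ln R}\pm O\Big(\frac{\ln\ln R}{\ln^2R}\Big).$$

## 5 Limitations and Conclusion

Cache affinity and load balance conflict even with unlimited memory. The relative cost is at most $1/R$ offline, a constant for deterministic routers, and $(1-1/M+o(1))/\ln R$ for the best randomized router.

Our upper bounds assume that nothing is evicted, and they concern cumulative load rather than latency under timed arrivals. The parameters of RLR are chosen for the proof and require very large $R$. We report no experiments. For $M=2$, the asymptotic deterministic makespan ratio tends to $2$ as $L$ grows. For $M\ge3$, we only place it between $2-o(1)$ and $\min\{M,4\}$.

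## Appendix A: Theoretical Proofs

### A.1 Offline and Greedy Routing

**Proof of Lemma 1.** Every token is computed somewhere, which gives the lower bound.

For the upper bound, sort the queries lexicographically. Any token that a query shares with an earlier query is then also in its immediate predecessor. Let $T_j$ count the distinct tokens in the first $j$ queries, and send query $j$ to worker $\lceil MT_j/W\rceil$. Each worker used receives a consecutive run $j_1,\dots,j_2$, and its load is at most $L+T_{j_2}-T_{j_1}\le L+W/M$. ∎

**Proof of Proposition 2.** Issue groups of $M$ queries. The queries of a group share a fresh prefix of length $L-1$ and have distinct last tokens.

Suppose all loads equal $P$ before a group. A worker that has already served a query of the group scores $P+L+1$, and every other worker scores $P+L$. Each worker therefore receives exactly one query. All loads rise by $L$, while $W$ rises by $L+M-1$. ∎

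### A.2 Lower Bound for Deterministic Routers

**Topics.** Theorems 3 and 9 use the same tree, which we call a *topic*. Level $1$ has one node. A node at level $t$ has two children if $k$ divides $t$, and one child otherwise. Distinct nodes and distinct topics use distinct symbols.

Level $t$ has $a_t=2^{\lfloor(t-1)/k\rfloor}$ nodes, and a node at level $r\le t$ has $a_t/a_r$ descendants there. Put $A_t=a_1+\dots+a_t$. From $A_{jk}=k(2^j-1)$ we obtain

$$A_t\le2ka_t,\qquad\text{and}\qquad a_t\le\frac2kA_{t-1}\quad\text{for }t>k.\tag{1}$$

To *request* a node is to issue the path ending at it. A topic starts with a request for its level-$k$ node. The worker that serves this request is the topic's *owner*, and the first $k$ nodes are *loyal*.

Each deeper node is requested at most once, and only after its parent. A requested node with a loyal parent is *loyal* if it is routed to the owner, and is a *departure* otherwise. No departure is an ancestor of another. Every proper ancestor of a departure is computed by at least two workers.

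**Proof of Theorem 3.** Let each node be one token. Start $n$ topics, with $n$ arbitrarily large. Then give each worker $i=1,\dots,M$ one turn.

In the turn of worker $i$, the *frontier* initially consists of the level-$k$ nodes of the topics that $i$ owns. While the frontier has more than $W/(k^2M)$ nodes, for the current $W$, request all their children and let the loyal children be the new frontier. If after such a round $W$ is at least $k$ times its value at the start of the turn, end the entire input early.

Each round multiplies $W$ by at least $1+1/(k^2M)$. A turn therefore has at most $2k^2M\ln k+1$ rounds, and all paths have length at most $k+1+2k^2M\ln k\le L$.

Every token is loyal or a departure, and departures are leaves. The number of leaves is $n$ plus the number of tokens with two children. Each token with two children ends its own chain of $k$ tokens, and these chains are disjoint. Since also $n\le W/k$, there are at most $2W/k$ departures.

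*Case 1: the input ends early, in the turn of worker $i$.* This worker computed every token added during its turn, except the departures. Hence $P_i\ge W-W/k-2W/k$.

*Case 2: all turns finish.* Suppose a turn ends at level $t$ with $f\le W/(k^2M)$ frontier nodes. Consider a loyal token in these topics with no departure below it. All its level-$t$ descendants in the topic are on the frontier. By (1), the number of such tokens is at most

$$\sum_{r\le t}f\,\frac{a_r}{a_t}\le2kf.$$

Over all turns, there are at most $2W/k$ of them. Every other loyal token is computed at least twice, so $\sum_iP_i\ge2W-4W/k$. ∎

### A.3 Leases and the Guarantee of DLR

**Proof of Lemma 4.** Take a deepest node $v\in S\cup\{b\}$ with at least $s$ proper descendants in $S$. Each child of $v$ in $S$, together with its descendants in $S$, forms a set of at most $s$ tokens. Collect these sets until their total size first reaches $s$. They form a piece with base $v$ and size in $[s,2s)$. The remainder is a piece with base $b$ and size in $[s,3s)$. ∎

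**Proof of Lemma 5.** (a) When $\lambda$ opens, its footprint lies in the opening piece and the path to that piece's base. It has at most $\sigma_\lambda$ tokens and is contained in the parent's footprint, if there is a parent.

For each query of $\lambda$, the deepest previously seen token, if any, lies in a piece of $\lambda$. So the previously seen part of the query is already in $F_\lambda$, and the footprint gains only the query's new tokens.

(b) Consider the pieces currently in $\lambda$, together with the pieces that have left it. Record each of the latter as it was just before the subtraction in step 3. These sets partition the $x_\lambda+g_\lambda$ tokens of the lease, which gives the first inequality.

The sum of $|S|e^{-c(S)}$ over these sets is initially at most $x_\lambda$ and never changes. Each of their clocks is less than $\tau+\ln(1+\delta)$. The second inequality follows. ∎

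**Proof of Lemma 6.** (a) Let $\Psi=\sum_S|S|(1-e^{-c(S)})$, summed over all current pieces. It starts at zero and is nonnegative. Step 2 raises it by exactly $d$, and step 4 preserves it. If step 3 opens $\lambda$, the new clock is some $c'<\ln(1+\delta)$, and $\Psi$ falls by

$$x_\lambda e^{-c'}(1-e^{-\tau})\ge\frac{x_\lambda(1-e^{-\tau})}{1+\delta}.$$

The total decrease is at most the total increase, which is $W$.

(b) The pieces do not depend on $U$. Before any fixed query, the clock of the home piece is $U$ plus a fixed number, modulo $\tau$, and is therefore uniform. The query opens a lease with probability $\ln(1+d/x)/\tau\le d/(x\tau)$. The setup cost is then $x+d+L\le(1+2\delta)x$. Multiply these bounds and sum over all queries. ∎

**Proof of Theorem 7.** By Lemma 5 and $L\le\delta x_\lambda$, the reservation $r_\lambda=(1+\delta)^2\gamma x_\lambda$ is at least $|F_\lambda|$. Each reservation is placed on a worker whose total is at most the average. Thus

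$$C\le\frac1M\sum_\lambda r_\lambda+\max_\lambda r_\lambda.$$

We have $r_{\lambda_0}\le4\gamma s$ and $r_\lambda\le16\gamma s$ for every $\lambda$. Lemma 6(a) bounds the sum over $\lambda\ne\lambda_0$, which gives the first claim.

For the second, Lemma 5(a) gives $\sum_iP_i\le W+(1+\delta)\sum_{\lambda\ne\lambda_0}x_\lambda$. Apply Lemma 6(a) again. ∎

### A.4 Competitive Ratio of RLR

**Proof of Theorem 8.** Condition on $U$. The leases and the entire history of $\mu$ are now fixed, and the workers $w_\lambda$ remain independent and uniform.

**Step 1: Mean and variance.** Fix a worker $i$ and a time. Put $\xi_\lambda=\mathbf 1[w_\lambda=i]$ and

$$Y_i=\sum_\lambda\xi_\lambda g_\lambda+\sum_{\lambda\ne\lambda_0}\xi_\lambda\big(1-\xi_{\mathrm{parent}(\lambda)}\big)\sigma_\lambda.$$

Add the footprints of the leases on worker $i$ in order of opening. Lemma 5(a) shows that $V_i\le Y_i$. Moreover, $\mathbb E[Y_i]=\mu$, and both $Y_i$ and $\mu$ are nondecreasing in time.

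Changing $\xi_\lambda$ changes $Y_i$ by at most

$$b_\lambda:=g_\lambda+\sigma_\lambda+\sum_{\nu\text{ child of }\lambda}\sigma_\nu\le3(x_\lambda+g_\lambda)+L\le25se^\tau=Z.$$

Here we used $\sigma_\nu\le2x_\nu$, $x_\lambda<4s$ and Lemma 5(b). Also, $\sum_\lambda b_\lambda=W+2\sum_\lambda\sigma_\lambda\le4M\mu$.

The Efron–Stein inequality (Steele, 1986) states that a square-integrable function $f$ of independent variables $\xi_\lambda$ satisfies $\operatorname{Var}f\le\sum_\lambda\mathbb E\operatorname{Var}(f\mid(\xi_\nu)_{\nu\ne\lambda})$. Since $\operatorname{Var}\xi_\lambda\le1/M$, it gives

$$\operatorname{Var}Y_i\le\frac1M\sum_\lambda b_\lambda^2\le4Z\mu.\tag{2}$$

**Step 2: All times at once.** Let $\mathcal B_i$ be the event that $Y_i>(1+\eta)^2\max\{\mu,RL\}$ at some time. For $r\ge0$, put $m_r=(1+\eta)^rRL$, and let $j_r$ be the last time in $\{0,\dots,N\}$ at which $\mu\le m_r$.

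At any time, the least $r$ with $\mu\le m_r$ satisfies $m_r\le(1+\eta)\max\{\mu,RL\}$. By monotonicity, $\mathcal B_i$ implies that $Y_i>(1+\eta)m_r$ at time $j_r$ for some $r$. Chebyshev's inequality and (2) give

$$\Pr[\mathcal B_i]\le\sum_{r\ge0}\frac{4Z}{\eta^2m_r}=4\eta(1+\eta)\le8\eta.$$

**Step 3: Diverted queries.** Fix a lease $\lambda$ and condition on $w_\lambda=i$. If a query of $\lambda$ is diverted, then at some time $Y_i$ exceeds the threshold of $\mathcal B_i$ by more than $Z$.

Replace $w_\lambda$ by a fresh uniform worker. This changes $Y_i$ by at most $Z$ at every time, so $\mathcal B_i$ holds for the resampled assignment. That assignment again consists of independent uniform workers. Hence $\lambda$ has a diverted query with probability at most $8\eta$.

From now on, all quantities take their final values. If $W'$ counts the distinct tokens in diverted queries, then

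$$\mathbb E[W'\mid U]\le8\eta\sum_\lambda(g_\lambda+\sigma_\lambda)\le16\eta M\mu.$$

**Step 4: Makespan.** At the end, $\mu\ge W/M\ge RL$. Consider the last query routed directly to a worker. The test in Algorithm 2 shows that all queries routed directly there contain at most $(1+\eta)^2\mu+Z+L$ distinct tokens. By Theorem 7, the backup adds at most $32W'/M+40L$ to any worker. Since $Z+41L=O(\eta RL)$, we obtain $\mathbb E[C\mid U]\le(1+O(\eta))\mu$.

Finally, Lemma 6(b) gives

$$\mathbb E[\mu]\le\Big(1+\Big(1-\frac1M\Big)\frac{1+2/k}{\tau}\Big)\frac WM.$$

Substituting $\tau=\ln R-O(\ln\ln R)$ and $\eta\le1/\ln^2R$ completes the proof. ∎

### A.5 Lower Bound for Randomized Routers

**Proof of Theorem 9.** Use the topics of Section A.2 with $k=\lceil\ln R\rceil$. For large $R$ we have $L\ge2k^2$. Let each node be a block of $\ell=\lfloor L/(2k^2)\rfloor\ge L/(4k^2)$ tokens. We measure all sizes and loads in blocks. Put

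$$n=\Big\lceil\frac{RML}{k\ell}\Big\rceil,\qquad X=nk,\qquad\kappa=\Big\lceil\frac Mk\Big\rceil.$$

Then $\kappa\le M<n$ and $n/\kappa\le5k^2R$.

Let $D$ be the first level with $\kappa A_D\ge kX$. For large $R$,

$$A_{2k^2}=k(4^k-1)\ge5k^4R\ge kX/\kappa.$$

Thus $D\le2k^2$, and paths down to level $D$ have at most $L$ tokens. By (1), $A_D\le10k^4R$. Using (1) and the inequality $y\le(1+y/2)\ln(1+y)$ for $y\ge0$, we get

$$G:=\sum_{t=k+1}^D\frac{a_t}{A_{t-1}}\le\Big(1+\frac1k\Big)\ln\frac{A_D}{A_k}\le\ln R+O(\ln\ln R).\tag{3}$$

**Step 1: The input.** Rank $n$ topics uniformly at random, independently of the router. In round $k$, start all of them. In each round $t=k+1,\dots,D$, request every level-$t$ node of the

$$n_t=\max\{\kappa,\lceil X/A_{t-1}\rceil\}$$

highest-ranked topics. Within a round, use a fixed order of the nodes that does not depend on the ranking. With $n_k=n$, the sequence $n_t$ is nonincreasing.

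The number $W_t$ of distinct blocks after round $t$ is deterministic: $W_k=X$ and $W_t-W_{t-1}=n_ta_t$. Since $X\ell\ge RML$, the router's guarantee applies after every round. The makespan $C_t$ after round $t$ therefore satisfies

$$\mathbb E[C_t]\le(1+\varepsilon)W_t/M.\tag{4}$$

For $t>k$, define $X_t=\max\{X,\kappa A_{t-1}\}$. This sequence is nondecreasing, starts at $X$, and satisfies $X_t\le n_tA_{t-1}$.

If $A_{t-1}\ge X$, then $n_t=X_t/A_{t-1}$. In the remaining rounds, $n_t\le X_t/A_{t-1}+1$, and by (1) the values $a_t$ of these rounds sum to at most $2X$. Hence

$$\sum_{t=k+1}^D\frac{W_t-W_{t-1}}{X_t}\le G+2.\tag{5}$$

**Step 2: Loyal blocks and departures.** Among the $n_ta_t$ blocks requested in round $t$, let $u_t$ be the expected fraction that are loyal, and let $p_t$ be the expected fraction that are departures. Thus $u_k=1$.

Given the history through round $t-1$, the topics of round $t$ form a uniformly random $n_t$-subset of those of round $t-1$. All nodes on one level have equally many children. So the expected fraction of round-$t$ blocks with a loyal parent is $u_{t-1}$. This gives $u_{t-1}=u_t+p_t$, and consequently

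$$1=u_D+\sum_{t=k+1}^Dp_t.\tag{6}$$

**Step 3: Departures are rare.** Let a departure at level $t$ charge $a_r/a_t$ to its ancestor at each level $r<t$. Its total charge is $A_{t-1}/a_t$.

The charge $a_r/a_t$ equals the probability that a uniformly random descent from that ancestor reaches the departure. A descent meets at most one departure, so each block receives total charge at most one. Every charged block is computed at least twice. The total charge through round $t$ is therefore at most $MC_t-W_t$.

The expected charge from round $r$ is $p_rn_rA_{r-1}\ge p_rX_r$. By (4),

$$e_t:=\varepsilon W_t-\sum_{r=k+1}^tp_rX_r\ge0\qquad(k\le t\le D).$$

We have $p_t=\big(\varepsilon(W_t-W_{t-1})+e_{t-1}-e_t\big)/X_t$. Since $X_t$ is nondecreasing and $e_t\ge0$, summation by parts gives

$$\sum_{t=k+1}^D\frac{e_{t-1}-e_t}{X_t}\le\frac{e_k}{X_{k+1}}=\varepsilon.$$

Together with (5), this yields

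$$\sum_{t=k+1}^Dp_t\le\varepsilon(G+3).\tag{7}$$

**Step 4: Few blocks can stay loyal.** Let $t_0$ be the first level with $\kappa A_{t_0}\ge X$. Then $t_0>k$, and (1) gives $\kappa A_{t_0}\le2X$. After round $t_0$, exactly the top $\kappa$ topics continue, and they add

$$\Delta:=W_D-W_{t_0}=\kappa(A_D-A_{t_0})\ge(k-2)X$$

blocks. For $t\le t_0$ we have $X_t=X$. So for large $R$, (3) and (5) give $W_{t_0}\le(G+3)X\le2kX\le3\Delta$.

Let $I$ be a set of exactly $\kappa$ workers that contains the owners of the top $\kappa$ topics. After round $t_0$, the total load on $I$ is at least $W_{t_0}-(M-\kappa)C_{t_0}$. By (4), its expectation is at least $(\kappa/M-\varepsilon)W_{t_0}$.

Every later loyal block is a new block computed by a worker in $I$. Since $u_t$ is nonincreasing, the expected number of these blocks is at least $u_D\Delta$. The final load on $I$ is at most $\kappa C_D$, so (4) gives

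$$\Big(\frac\kappa M-\varepsilon\Big)W_{t_0}+u_D\Delta\le\Big(\frac\kappa M+\varepsilon\Big)(W_{t_0}+\Delta).$$

Rearranging and using $W_{t_0}\le3\Delta$, we obtain

$$u_D\le\frac\kappa M+7\varepsilon\le\frac1M+\frac1k+7\varepsilon.\tag{8}$$

**Step 5: Combining the bounds.** Substituting (7) and (8) into (6) gives

$$\varepsilon\ge\frac{1-1/M-1/k}{G+10}.$$

The theorem follows from (3). ∎

## Appendix B: Extended Related Work

**Borrowed Techniques.** Lemma 1 is the tour-splitting argument of Frederickson, Hecht and Kim (1978). Lemma 4 is a standard tree separator, applied in the way that B-trees split full nodes (Bayer and McCreight, 1972). DLR combines Graham's list scheduling with doubling. Random offsets on a logarithmic scale are standard in online algorithms (see Chrobak and Kenyon-Mathieu, 2006), and cutting at periodically spaced levels is the shifting technique of Baker (1994). Diverting the overflow of a random assignment is familiar from hashing with bounded loads (Mirrokni et al., 2018). What we add is the inherited growth clock, which makes shifting tight to first order on an unevenly growing tree, and the lower bounds of Theorems 3 and 9.

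**Related Models and Observations.** Henzinger et al. (2021) keep growing graph components together on capacitated servers and prove tight logarithmic ratios for migration cost. In our model a component may be divided, at the cost of recomputing shared ancestors. Yuan et al. (2026) observe experimentally that minimizing each query's predicted latency erodes cache reuse. Proposition 2 is a worst-case form of that observation.
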